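# Learning Before They Leave: How Many Users Must Be Lost in Heteroscedastic Linear Bandits With Reneging

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heteroscedastic linear bandits with reneging of Hsieh et al. (2019), a user leaves at the first outcome below a satisfaction level. We ask how many users must be lost before the decision maker can keep them as long as an oracle does. We answer this for actions in the unit ball of $\mathbb R^d$ when the oracle lifetime is long. Let $\Delta$ be the signal-to-noise ratio and $m=d/\Delta^2$. As $m\to\infty$, the minimax regret over $T$ users is $(1+o(1))\min\{T,\kappa m^2\}$ oracle lifetimes. The constant $\kappa$ is explicit, is unaffected by heteroscedasticity, and equals $13/8$ at satisfaction level zero. For bounded $m$, only $O(1)$ users need be lost, whereas any policy that gives each user a single action, including HR-UCB, loses at least $(1-o(1))\min\{T,d\}$. We also show that the expected lifetime of the very first user has a sharp threshold at $\Delta$ of order $(d\ln d)^{1/4}$.

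## 1. Introduction

A new service pays for its early mistakes with its first customers. A fund loses an investor after a bad return, and a cloud provider loses a tenant after a slow job. When customers are scarce and a well-served customer stays for a long time, the cost of learning is better counted in customers than in interactions.

Hsieh et al. (2019) model this situation by a linear bandit in which both the mean and the variance of the outcome depend on the action. A user reneges once an outcome falls below a known level. Their HR-UCB policy gives each user one action and updates after the departure. Its $O(\sqrt{T\log^3T})$ regret bound treats the dimension and the lifetimes as constants. They mention exploration within a lifetime as a possible extension.

In this model, every round reveals a real-valued outcome, but only some rounds cost a user. A slightly better action makes rounds cheaper, and cheap rounds can be spent on finding a still better action. It is therefore unclear whether $d$ unknown parameters should cost more or fewer than $d$ users. We ask: *how many users must be lost, and can even the first one be kept?*

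**Contributions.** Let $H$ be the oracle's expected lifetime per user.

1. We determine the minimax number of users lost, with its leading constant. For $\Delta^2=o(d)$ it is asymptotic to $\min\{T,\kappa(\beta)d^2/\Delta^4\}$, where $\beta$ is the satisfaction level. For $\Delta^2=\Omega(d)$ it is $\Theta(1)$ (Theorems 1 and 2).
2. When there are too few users to pay this price, we determine the exponent of the attainable fraction of $H$. This gives a sharp threshold for the first user (Theorem 3 and Corollary 1).
3. We show that policies with one action per user can be worse by a factor of order $d$ (Theorem 4).

## 2. Related Work

**Bandits With Departures.** Schmit and Johari (2018) study a user who leaves when a scalar action crosses a hidden threshold. Ben-Porat et al. (2022) and Yang et al. (2022) bound the regret over many departing users with finitely many arms. Riou et al. (2022) study the probability of ruin when the cumulative reward must stay above a level. None of these works gives the cost of learning as a function of dimension and signal strength.

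**Linear Bandits in High Dimension.** The closest technical work is that of Deshpande and Montanari (2013). In our units, they show up to constants that the mean outcome attainable after $n$ early rounds is $\sqrt n/m$, which suggests the scale $m^2$. We borrow two of their ideas: mixing the current estimate with an orthogonal random direction, and measuring progress by the trace of a Gaussian posterior. Our problem further requires the exact exchange rate between progress and departures, and the exact exponent of unusually fast progress. Singhvi et al. (2026) obtain exact Bayes regret for finitely many actions per round and horizons proportional to $d$, without reneging.

**Burn-in Periods.** Lattimore and Hao (2021) and Rajaraman et al. (2024) assemble a good action from weakly informative directions before estimating the parameter. Our policy follows that outline. Their bounds count rounds, up to logarithmic factors, in a process that bad outcomes cannot end. Our basic estimator is the two-point gradient estimator (Spall, 1992; Agarwal et al., 2010).

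## 3. Problem Formulation

We use the model of Hsieh et al. (2019) with identical users and action set $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1\}$. Outcomes are scaled so that the zero action has variance one. Number the rounds consecutively across users. The action $x_i$ gives the outcome

$$r_i=\theta^\top x_i+\sqrt{1+\phi^\top x_i}\;\xi_i,$$

where the $\xi_i$ are independent standard normals. The unknown instance lies in

$$\mathcal I=\{(\theta,\phi):\|\theta\|=\Delta,\ \|\phi\|\le\gamma\}.$$

If $r_i<\beta$, the current user departs and the next arrives. The policy knows $\Delta,\beta,\gamma,T$, observes all outcomes, and may randomize.

With $\Phi$ the standard normal distribution function, the reneging risk and the oracle lifetime are

$$p(x)=\Phi\Big(\frac{\beta-\theta^\top x}{\sqrt{1+\phi^\top x}}\Big),\qquad H=\frac1{\min_{x\in\mathcal X}p(x)}.$$

Let $D_n$ count the departures in the first $n$ rounds, and let $\tau=\min\{n:D_n=T\}$. For the analysis we let the process continue after $\tau$. The total expected lifetime is $\mathcal R^\pi(T)=\mathbb E\tau$, and $\mathrm{Regret}_T=TH-\mathcal R^\pi(T)$.

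For any indicators $I_i$ determined before $\xi_i$ is drawn,

$$\mathbb E\sum_{i\le\tau}I_i\,p(x_i)=\mathbb E\sum_{i\le\tau}I_i\,\mathbf 1\{r_i<\beta\}.\tag{1}$$

Taking $I_i=1$ gives $\mathrm{Regret}_T/H=\mathbb E\sum_{i\le\tau}(p(x_i)-1/H)$. This is the expected number of departures beyond those the oracle would suffer in the same rounds. We therefore define the *number of users lost* as

$$\mathcal L(T)=\inf_\pi\sup_{(\theta,\phi)\in\mathcal I}\frac{\mathrm{Regret}_T}{H}.$$

Throughout, $\beta\in\mathbb R$ and $\gamma\in[0,1)$ are fixed, $d\to\infty$, and $\Delta,T$ depend on $d$ subject to

$$\ln(dT)=o(\Delta^2).\tag{2}$$

Since $\ln H$ is of order $\Delta^2$, this says that $H$ exceeds every polynomial in $dT$. We write $m=d/\Delta^2$, so a random unit action has a mean outcome of size $m^{-1/2}$. Positive constants $c,C$ depend only on $\beta,\gamma$. Asymptotic notation is uniform over instances and policies, but may depend on fixed auxiliary parameters.

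## 4. Algorithms and Results

### 4.1 Paired Regression

Let $U$ be a subspace of dimension $k\ge3$, and let $s\in(0,1]$. Suppose that $z+sw\in\mathcal X$ for all unit $w\in U$. The procedure $\mathrm{Probe}(z,U,s,n)$ draws independent uniform unit vectors $w_1,\dots,w_n\in U$. For each $l$ it plays $z+sw_l$ and $z-sw_l$ and observes $r_l^+$ and $r_l^-$. It returns

$$\hat v=\frac{S}{\max\{1,\|S\|\}},\qquad S=\frac1{\sqrt n}\sum_{l=1}^n y_lw_l,\qquad y_l=\frac{r_l^+-r_l^-}{\sqrt2}.$$

Put $\Delta_U=\|P_U\theta\|$, where $P_U$ is the orthogonal projection onto $U$. Also put $m_U=k/\Delta_U^2$, $g=s\sqrt{2n}/m_U$ and $\sigma^2=1+\phi^\top z$.

**Lemma 1.** *Suppose $m_U\ge1$, $g\le\Delta_U$ and $0<\eta\le1/4$. With probability at least $1-Ce^{-c\eta^2m_Ug^2}$,*

$$\theta^\top\hat v\ge\frac{1-\eta}{1+\eta}\cdot\frac{g}{\sqrt{\max\{1,\sigma^2\}+2/m_U+g^2/\Delta_U^2}},\qquad|\phi^\top\hat v|\le\eta+\frac{2g}{\Delta_U}.$$

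*If $\theta^\top z\ge\beta$, each round of the probe causes a departure with probability at most*

$$\exp\Big(-\frac{(\theta^\top z-\beta)^2}{2(\min\{2,\sigma^2+s\}+1/m_U)}\Big).\tag{3}$$

*Proof.* Because the variance is linear in the action, the two variances of a pair sum to $2\sigma^2$ for every $w_l$. The differences $y_l$ are therefore homoscedastic. Appendix A.1 gives the details. ∎

### 4.2 The Within-Lifetime Policy

#### 4.2.1 The Price of Progress

The following calculation motivates the policy. Suppose we hold an action with mean $\sqrt a$ and divert a fraction $\omega$ of its squared length to fresh directions. A round then raises $a$ by about $\omega/m^2$, at a risk of about $\Phi(\beta-\sqrt{a(1-\omega)})$. Accordingly, define

$$G_\beta(a)=\min_{0<\omega\le1}\frac{\Phi\big(\beta-\sqrt{a(1-\omega)}\big)}{\omega},\qquad\kappa(\beta)=\int_0^\infty G_\beta(a)\,da.\tag{4}$$

The function $G_\beta$ is positive, nonincreasing and at most one. The choice $\omega=1/2$ shows that it is integrable.

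**Lemma 2.** *For $\beta\le2$ and $\xi\sim\mathcal N(0,1)$,*

$$\kappa(\beta)=\tfrac72\,\mathbb E(\beta+\xi)_+^2-\tfrac1{12}\,\mathbb E(\beta+\xi)_+^4 .$$

*In particular, $\kappa(0)=13/8$.*

*Proof.* See Appendix A.2. ∎

#### 4.2.2 The Policy

The policy keeps an action $v$ and a level $u$, which is intended as a lower bound on $\theta^\top v$.

**Algorithm 1.** The parameters are a departure budget $B\ge1$, a step $s\in(0,1/8]$, and the choices in Stage 1. An *attempt* consists of Stages 1–3. At the $B$-th departure of an attempt, discard it and begin a new one.

1. **Start**, in one of two ways.
   - *Gamble at level $u$.* Draw $v$ uniformly from the unit sphere.
   - *Climb with parameters $J,\delta$.* Draw uniformly random, mutually orthogonal subspaces $U_0,\dots,U_{J-1}$ of dimension $\lfloor d/J\rfloor$. Set $v_0=0$, and let $\omega_j$ attain $G_\beta(j\delta)$. For $j=0,\dots,J-1$, set
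   $$\hat v_j=\mathrm{Probe}\Big(\sqrt{1-\omega_j}\,v_j,\,U_j,\,\sqrt{\omega_j},\,\Big\lceil\frac{\delta m^2}{2\omega_j}\Big\rceil\Big),\qquad v_{j+1}=\frac{\hat v_0+\dots+\hat v_j}{\sqrt{j+1}}.$$
   Then put $v=v_J$ and $u=\sqrt{J\delta}/2$.
2. **Double.** While $9u\le\Delta$, replace $v$ by $\mathrm{Probe}((1-s)v,\mathbb R^d,s,\lceil32m^2u^2/s^2\rceil)$ and then $u$ by $2u$.
3. **Estimate.** For each basis vector $e_j$, play both actions $v/2\pm e_j/36$ for $N=\lceil(dT\Delta)^8\rceil$ rounds. Let $\hat\theta_j$ be 18 times the difference of their sample means, and $\hat\phi_j$ be 18 times the difference of their sample variances. Project $\hat\phi$ onto the ball of radius $\gamma$.
4. **Commit** forever to a maximizer $\hat x\in\mathcal X$ of $(\hat\theta^\top x-\beta)/\sqrt{1+\hat\phi^\top x}$.

**Lemma 3.** *Let $m\ge1$, and let $u\ge1$ exceed a constant depending on $\beta$. A Stage 2 probe that starts with $\theta^\top v\ge u$ uses at most $66m^2u^2/s^2$ rounds, each with departure probability at most $e^{-u^2/8}$. Except with probability $Ce^{-cmu^2}$, it succeeds, meaning that its output has mean at least $2u$.*

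*Proof.* The number of rounds is immediate, and $8u\le g\le9u\le\Delta$. Lemma 1 with $\eta=1/4$ gives a mean of at least $3g/(5\sqrt5)\ge2u$. The bound (3) is at most $\exp(-(7u/8-\beta)^2/6)$, which is at most $e^{-u^2/8}$ for large $u$. ∎

**Lemma 4.** *Let $\alpha$ be the probability that Stages 1–2 end with $\theta^\top v\ge\Delta/9$ and fewer than $B$ departures. Then*

$$\mathrm{Regret}_T\le(1+o(1))\,BH/\alpha,\qquad\mathcal R^\pi(B)\ge(1-o(1))\,\alpha H.$$

*Proof.* Near such a $v$, departures are too rare to occur in Stage 3. See Appendix A.3. ∎

### 4.3 Limits on Every Policy

Let $\overline{\mathbb P}$ be the law of the process when $\phi=0$ and $\theta$ is uniform on the sphere of radius $\Delta$. Define

$$\nu_u=\min\{i:|\theta^\top x_i|>u\}.$$

The next two lemmas assume $m\to\infty$ and hold for every policy.

**Lemma 5.** *For each $\varepsilon>0$ there is a constant $u$ such that $\overline{\mathbb P}\big(D_{\nu_u-1}\ge(\kappa(\beta)-\varepsilon)m^2\big)\to1$.*

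*Proof.* Within a block of rounds, the component of an action along the posterior mean reduces risk but adds almost no information. The orthogonal component does the reverse. Hence the exchange rate in (4) cannot be improved. See Appendices A.4 and A.5. ∎

**Lemma 6.** *(a) If $u\to\infty$, then $\overline{\mathbb P}(\nu_u\le\lceil m^2\rceil)\le e^{-(1-o(1))mu^2/2}$. (b) For fixed $u>0$ and large $d$, $\overline{\mathbb P}(\nu_u\le u^2m^2/8)\le e^{-mu^2/20}$.*

*Proof.* We track the posterior expectation of an exponential of $\|\theta\|^2$. See Appendix A.6. ∎

### 4.4 Regret Analysis

**Theorem 1.** *If $m\to\infty$, then*

$$\mathcal L(T)=(1+o(1))\min\Big\{T,\ \kappa(\beta)\frac{d^2}{\Delta^4}\Big\}.$$

**Theorem 2.** *If $m=O(1)$, then $\mathcal L(T)=\Theta(1)$. Moreover, a policy attaining this order has $\mathcal R^\pi(1)=\Omega(H)$ on every instance.*

*Proof of Theorems 1 and 2.* The upper bounds use the climb and the gamble, respectively. See Appendices A.7 and A.8. ∎

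**Remark 1.** The vector $\phi$ can change $\ln H$ by a constant factor, yet $\kappa(\beta)$ does not depend on $\gamma$. Almost all the users are lost while $\phi^\top x$ is still negligible, and $\phi$ is estimated after rounds have become nearly free.

With $o(m^2)$ users, the total expected lifetime is governed by rare events.

**Theorem 3.** *Let $m\to\infty$, $T=o(m^2)$ and $\ell=\ln\frac{m^2}{m+T}$. Some policy satisfies, on every instance,*

$$\mathcal R^\pi(T)\ge H\,e^{-(1+o(1))m\ell}.\tag{5}$$

*Every policy satisfies, on some instance with $\phi=0$,*

$$\mathcal R^\pi(T)\le(1+o(1))\frac{T}{\Phi(\beta)}+H\,e^{-(1-o(1))m\ell}.\tag{6}$$

*Proof.* The policy gambles on a level near $\sqrt{2\ell}$, from which it can afford to learn. Lemma 6 shows that no policy reaches this level with a better exponent. See Appendix A.9. ∎

**Corollary 1 (The first user).** *Let $\Delta^4=\rho(1+\gamma)\,d\ln d$ for fixed $\rho>0$, and let $V=\sup_\pi\inf_{\mathcal I}\mathcal R^\pi(1)$. If $\rho<1$, then $V\to1/\Phi(\beta)$, the lifetime under the zero action. If $\rho>1$, then*

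$$\ln V=\Big(1-\frac1\rho+o(1)\Big)\frac{\Delta^2}{2(1+\gamma)}.$$

*Proof.* See Appendix A.10. ∎

Call a policy *lazy* if it never changes its action during a user's lifetime. HR-UCB, as stated and analyzed by Hsieh et al. (2019), is lazy.

**Theorem 4.** *Every lazy policy has $\mathrm{Regret}_T\ge(1-o(1))H\min\{T,d\}$ on some instance. If $m\to\infty$, it also has $\mathcal R^\pi(1)\le1/\Phi(\beta)+o(1)$ on some instance.*

*Proof.* A lazy policy learns at most one coordinate of $\theta$ per user. See Appendix A.11. ∎

**Remark 2.** For $T\ge d$, lazy policies are thus suboptimal by an unbounded factor once $\Delta\gg d^{1/4}$. The factor is at least of order $d$ when $\Delta^2=\Omega(d)$.

## 5. Concluding Remarks

When lifetimes are long, learning costs $\Theta(\min\{T,1+d^2/\Delta^4\})$ users, which can be far fewer than the number of parameters. The results are asymptotic. They assume identical users, the unit ball, a known $\Delta$, a fixed $\beta$ and condition (2).

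Three extensions remain open. The first is the exponent of Theorem 3 when $T=tm^2$ with $0<t<\kappa(\beta)$. The second is the analogue of $\kappa(\beta)m^2$ for other action sets. The third is the regime $\gamma\to1$ with a weak mean signal, where long lifetimes come from the variance alone.

## A. Appendix

A random vector $X$ has *proxy* $b$ if $\mathbb Ee^{y^\top X}\le e^{b\|y\|^2/2}$ for all $y$. We use three standard facts, for $0<\eta\le1$.

- **(F1)** A uniform unit vector in dimension $k$ has proxy $1/k$.
- **(F2)** If $X\in\mathbb R^k$ has proxy $b/k$, then $\mathbb P(\|X\|^2>(1+\eta)b)\le e^{-c\eta^2k}$. This follows by averaging the definition over a Gaussian $y$.
- **(F3)** If $X_1,\dots,X_n$ are i.i.d. scalars with variance $b$ and proxy $b$, then $\mathbb P(|n^{-1}\sum X_l^2-b|>\eta b)\le2e^{-c\eta^2n}$. This is Bernstein's inequality.

### A.1 Proof of Lemma 1

The variable $a_l=\theta^\top w_l$ has variance and proxy $1/m_U$. We have $y_l=\sqrt2\,sa_l+\sigma\zeta_l$, where $\zeta_l$ is standard normal and independent of $w_l$. The assumptions give $m_Ug^2\le\min\{2n,k\}$, so each exceptional event below has probability at most $Ce^{-c\eta^2m_Ug^2}$.

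First consider

$$\theta^\top S=s\sqrt{2/n}\sum_la_l^2+\frac\sigma{\sqrt n}\sum_la_l\zeta_l.$$

By (F3), the first term is within $\eta g/2$ of $g$. Given such $a_l$, the second term is a centered Gaussian with variance at most $4/m_U$. Hence $|\theta^\top S-g|\le\eta g$. Also by (F3),

$$b:=n^{-1}\sum_ly_l^2\le(1+\eta)(\sigma^2+2/m_U)\le5.$$

Let $e=P_U\theta/\Delta_U$, and write $S=(\theta^\top S/\Delta_U)e+S_\perp$. Given all $(a_l,y_l)$, the components of the $w_l$ orthogonal to $e$ are independent and uniform on spheres of radius at most one in $U\cap e^\perp$. So $S_\perp$ has conditional proxy $b/(k-1)$. This gives $|\phi^\top S_\perp|\le\eta$ and, by (F2), $\|S_\perp\|^2\le(1+\eta)b$. Therefore

$$\|S\|^2\le(1+\eta)^2\big(\sigma^2+2/m_U+g^2/\Delta_U^2\big),\qquad|\phi^\top S|\le\eta+2g/\Delta_U,$$

and both bounds on $\hat v$ follow.

Finally, $r_l^\pm-\theta^\top z$ has proxy $\min\{2,\sigma^2+s\}+1/m_U$. Chernoff's bound gives (3). ∎

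### A.2 Proof of Lemma 2

Substituting $z=\sqrt{a(1-\omega)}$ gives, for $a>0$,

$$G_\beta(a)=\min_{0\le z<\sqrt a}\frac{a\,\Phi(\beta-z)}{a-z^2}.$$

Let $\psi=\Phi'$ and $R(z)=\Phi(\beta-z)/\psi(\beta-z)$. The derivative in $z$ has the sign of $a_*(z)-a$, where $a_*(z)=z^2+2zR(z)$. Since $R'=-1+(z-\beta)R$, we have $a_*'=2R(1+z^2-\beta z)$. For $\beta\le2$, the function $a_*$ therefore increases from $0$ to $\infty$, and

$$G_\beta(a_*(z))=\Phi(\beta-z)+\tfrac12z\,\psi(\beta-z).$$

The derivative of the right side is $-\tfrac12\psi(\beta-z)(1+z^2-\beta z)$. Put $M_k=\mathbb E(\beta+\xi)_+^k$. Integration by parts gives

$$\begin{aligned}\kappa(\beta)&=\int_0^\infty\Big(\tfrac12z^2\psi(\beta-z)+z\Phi(\beta-z)\Big)(1+z^2-\beta z)\,dz\\&=\tfrac12(M_2+M_4-\beta M_3)+\tfrac12M_2+\tfrac14M_4-\tfrac13\beta M_3.\end{aligned}$$

The identity $\beta M_3=M_4-3M_2$ yields the formula. At $\beta=0$ we have $M_2=1/2$ and $M_4=3/2$. ∎

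### A.3 Proof of Lemma 4

Consider Stage 3 run to completion from an arbitrary $v$. Then $\mathbb E(\|\hat\theta-\theta\|^2+\|\hat\phi-\phi\|^2)\le Cd/N$. Call the estimates *accurate* if both errors are at most $(dT\Delta)^{-2}$. By Markov's inequality, they are inaccurate with probability at most $1/(dT)$ for large $d$.

Let $Z(x)=(\theta^\top x-\beta)/\sqrt{1+\phi^\top x}$. Accurate estimates approximate $Z$ uniformly within $C/(\Delta d^2T^2)$. We have $|Z|\le C\Delta$, and $z\mapsto\ln\Phi(-z)$ is $O(\Delta)$-Lipschitz on this range. Hence, for large $d$,

$$1/p(\hat x)\ge H\big(1-1/(dT)\big).$$

If $\theta^\top v\ge\Delta/9$, every Stage 3 action has mean at least $\Delta/36$. By (2), the probability of any departure in this stage is then at most $2dNe^{-c\Delta^2}=o(1)$. So an attempt is completed with accurate estimates with probability at least $\alpha'=(1-o(1))\alpha$. If this happens in the first attempt, one of the first $B$ users receives $\hat x$. This proves the second claim.

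Attempts are i.i.d., and each causes at most $B$ departures. Thus the expected number of departures before commitment is at most $B/\alpha'$. The committed estimates are inaccurate with probability at most $1/(\alpha'dT)$. Therefore

$$\mathrm{Regret}_T/H\le B/\alpha'+1/(\alpha'd)+1/d,$$

which proves the first claim. ∎

### A.4 The Gaussian Prior

Let $\mathbb P_G$ be the law of the process when $\phi=0$ and $\theta\sim\mathcal N(0,I/m)$. A *transcript* consists of the policy's random seed and the outcomes.

**Lemma A.1.** *Let $n\ge m$ and $q>1$. Let $F(\theta)$ be sets of $n$-round transcripts with $F(\theta)\subseteq F(t\theta)$ for all $t\ge1$. The event $F$ that the transcript lies in $F(\theta)$ satisfies*

$$\overline{\mathbb P}(F)\le e^{q/2}\big(C\sqrt{n/m}\;\mathbb P_G(F)\big)^{1-1/q}.$$

*Proof.* Let $\|\theta\|=\Delta$, and let $\theta'=t\theta$ with $t\ge1$ and $\|\theta'-\theta\|\le n^{-1/2}$. Conditioning round by round gives $\mathbb E_{\theta'}(d\mathbb P_\theta/d\mathbb P_{\theta'})^q\le e^{q(q-1)/2}$. By Hölder's inequality,

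$$\mathbb P_\theta(F(\theta))\le e^{q/2}\,\mathbb P_{\theta'}(F(\theta'))^{1-1/q}.$$

Average over the Gaussian prior conditioned on $\Delta\le\|\theta'\|\le\Delta+n^{-1/2}$, and apply Jensen's inequality. The conditioning event says that a $\chi_d$ variable lies in $[\sqrt d,\sqrt d+\sqrt{m/n}]$. It has probability at least $c\sqrt{m/n}$, because the $\chi_d$ density is bounded below on $[\sqrt d,\sqrt d+1]$. ∎

Let $\mathcal F_i$ be generated by the $i$-round transcript. Under $\mathbb P_G$, the posterior given $\mathcal F_i$ is $\mathcal N(\mu_i,\Sigma_i)$, with $\Sigma_i^{-1}=mI+\sum_{l\le i}x_lx_l^\top$. Put $A_i=\operatorname{tr}(\Sigma_0-\Sigma_i)$. The Sherman–Morrison formula gives

$$0\le A_i-A_{i-1}\le\|\Sigma_{i-1}x_i\|^2\le m^{-2}.\tag{7}$$

### A.5 Proof of Lemma 5

Fix $u,\delta>0$ with $4\sqrt\delta<u$, and an integer $J$ with $J\delta\,\Phi(\beta-u)>\kappa(\beta)$. Put $K=\lfloor\delta m^2\rfloor$, and split the first $n=JK$ rounds into blocks of length $K$. We work first under $\mathbb P_G$.

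**Step 1: concentration.** For a block boundary $b$ and $i\ge b$, let

$$Y_{b,i}=\|\mu_i-\mu_b\|^2-(A_i-A_b)=\mathbb E\big[\|\theta-\mu_b\|^2\mid\mathcal F_i\big]-\operatorname{tr}\Sigma_b.$$

This is a martingale in $i$ that starts at zero. The conditional variance of $\|\theta-\mu_b\|^2$ equals $2\operatorname{tr}\Sigma_b^2$ given $\mathcal F_b$, and is at least $2\operatorname{tr}\Sigma_n^2$ given $\mathcal F_n$. By the law of total variance and (7),

$$\mathbb EY_{b,n}^2\le2\,\mathbb E\operatorname{tr}\big[(\Sigma_b-\Sigma_n)(\Sigma_b+\Sigma_n)\big]\le4n/m^3=O(1/m).$$

With probability $1-O(1/m)$, the following then hold for all boundaries $b$ and all applicable $i\le n$:

$$Y_{b,i}\le\delta,\qquad|(\theta-\mu_{i-1})^\top x_i|\le\sqrt\delta,\qquad D_i\ge\sum_{l\le i}p(x_l)-\delta m^2.\tag{8}$$

The first follows from Doob's inequality. The second fails with probability at most $2ne^{-\delta m/2}$. The third follows from Doob's inequality given $\theta$, for a martingale of variance at most $n$. Assume (8) from now on.

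**Step 2: risk in a block.** Consider the rounds $b<i\le b+K$. Choose a unit vector $v$ with $\mu_b=\|\mu_b\|v$, and put $\omega_i=1-(v^\top x_i)^2$. By (7) and (8), $\|\mu_b\|^2\le A_b+\delta$ and $\|\mu_{i-1}-\mu_b\|^2\le2\delta$. Hence

$$|\theta^\top x_i|\le\sqrt{A_b(1-\omega_i)}+4\sqrt\delta.\tag{9}$$

With $\beta'=\beta-4\sqrt\delta$, this implies $p(x_i)\ge\omega_iG_{\beta'}(A_b)$.

**Step 3: progress in a block.** Let $X=\sum x_ix_i^\top$, summed over the block, and let $\Sigma^{(t)}=(\Sigma_b^{-1}+tvv^\top)^{-1}$. For $t\ge0$,

$$\Sigma_{b+K}\succeq\big((\Sigma^{(t)})^{-1}+X\big)^{-1}\succeq\Sigma^{(t)}-\Sigma^{(t)}X\Sigma^{(t)}.$$

As $t\to\infty$, $\Sigma^{(t)}$ tends to $\Sigma'=\Sigma_b-\Sigma_bvv^\top\Sigma_b/(v^\top\Sigma_bv)$. This matrix satisfies $\Sigma'v=0$, $0\preceq\Sigma'\preceq I/m$ and $\operatorname{tr}(\Sigma_b-\Sigma')\le1/m$. Taking traces,

$$A_{b+K}-A_b\le\frac1m+\sum_i\|\Sigma'x_i\|^2\le\frac1m+\frac1{m^2}\sum_i\omega_i.$$

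Since $G_{\beta'}$ is nonincreasing and at most one, Step 2 now gives

$$\sum_{i=b+1}^{b+K}p(x_i)\ge m^2\int_{A_b}^{A_{b+K}}G_{\beta'}(a)\,da-m.$$

**Step 4: conclusion.** Suppose that $\nu_u\le n$ lies in the block after $b$. Then (9) forces $\sqrt{A_b}\ge u-4\sqrt\delta$. Summing over the earlier blocks and using (8),

$$D_{\nu_u-1}\ge m^2\int_0^{(u-4\sqrt\delta)^2}G_{\beta'}(a)\,da-Jm-\delta m^2.$$

If instead $\nu_u>n$, then $D_n\ge n\Phi(\beta-u)-\delta m^2\ge(\kappa(\beta)-\delta)m^2$ for large $m$.

As $\delta\to0$, $G_{\beta'}/G_\beta\to1$ uniformly on bounded intervals. Choose $u$ large and then $\delta$ small. The event

$$F=\{D_{\min\{\nu_u-1,\,n\}}<(\kappa(\beta)-\varepsilon)m^2\}$$

then has $\mathbb P_G(F)=O(1/m)$. For a fixed transcript, scaling up $\theta$ can only decrease $\nu_u$. So Lemma A.1 applies, and with $q=2$ it gives $\overline{\mathbb P}(F)=O(m^{-1/4})$. ∎

### A.6 Proof of Lemma 6

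Fix $\eta\in(0,1)$. Put $a=(1-\eta)m$ and $W_i=I-a\Sigma_i\succeq\eta I$. Under $\mathbb P_G$,

$$\mathbb E\big[e^{a\|\theta\|^2/2}\mid\mathcal F_i\big]=(\det W_i)^{-1/2}Q_i,\qquad Q_i=\exp\big(\tfrac a2\mu_i^\top W_i^{-1}\mu_i\big).$$

The left side has mean $\eta^{-d/2}$. By (7),

$$\det(W_i/\eta)\le e^{\operatorname{tr}(W_i/\eta-I)}=e^{aA_i/\eta}\le e^{i/(\eta m)}.$$

Hence $\mathbb EQ_i\le e^{i/(2\eta m)}$.

For $x=x_{i+1}$, the number $b=1-ax^\top\Sigma_ix$ is at least $\eta$ and at least $x^\top W_ix$. By the Cauchy–Schwarz inequality, $(\mu_i^\top x)^2\le b\,\mu_i^\top W_i^{-1}\mu_i$. Therefore

$$\mathbb E\big[e^{a(\theta^\top x)^2/2}\mid\mathcal F_i\big]=b^{-1/2}e^{a(\mu_i^\top x)^2/(2b)}\le\eta^{-1/2}Q_i.$$

Markov's inequality and a union bound give

$$\mathbb P_G(\nu_u\le n)\le\frac n{\sqrt\eta}\exp\Big(-\frac{(1-\eta)mu^2}2+\frac n{2\eta m}\Big).$$

For (a), take $n=\lceil m^2\rceil$ and apply Lemma A.1 with $q=1/\eta$. The result is $\exp(-(1-\eta)^2mu^2/2+O(m))$, and $\eta$ is arbitrary. For (b), take $\eta=1/2$, $n=\lfloor u^2m^2/8\rfloor$ and $q=2$. The result is $m^{O(1)}e^{-mu^2/16}$. ∎

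### A.7 Proof of Theorem 1

**Lower bound.** Take $u$ from Lemma 5. Rounds before $\nu_u$ have risk at least $\Phi(\beta-u)$, and all rounds have risk at least $1/H$. By (1),

$$\overline{\mathbb E}\tau\le\frac T{\Phi(\beta-u)}+H\,\overline{\mathbb E}(T-D_{\nu_u-1})_+.$$

Since $T/H\to0$, the average of $\mathrm{Regret}_T/H$ is at least $\overline{\mathbb E}\min\{T,D_{\nu_u-1}\}-o(1)$. Apply Lemma 5 and let $\varepsilon\to0$.

**Upper bound.** The bound $\mathcal L(T)\le T$ is trivial. Fix a small $\delta>0$, and run Algorithm 1 with the climb, $s=1/8$ and $B=\lceil(\kappa(\beta)+4\delta)m^2\rceil$. Fix $J$ so large that $u=\sqrt{J\delta}/2$ satisfies the hypothesis of Lemma 3 and

$$\Lambda(u):=\sum_{j\ge0}66\,s^{-2}4^ju^2e^{-4^ju^2/8}\le\delta^2.$$

For the random subspaces, $m_{U_j}/m\to1$ and $\Delta_{U_j}\to\infty$ in probability. So $g\to\sqrt\delta$ in each probe of the climb. Induction on $j$, using Lemma 1 with arbitrarily small $\eta$, gives

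$$\theta^\top\hat v_j\ge\sqrt\delta-o_P(1),\qquad\phi^\top\hat v_j=o_P(1).$$

Consequently $\theta^\top v_j\ge\sqrt{j\delta}-o_P(1)$ and $\phi^\top v_j=o_P(1)$.

The perturbations $\theta^\top w_l$ and $\phi^\top w_l$ also tend to zero in probability. Thus a round of probe $j$ causes a departure with probability at most $\omega_jG_\beta(j\delta)+o_P(1)$. The probe has $(1+o(1))\delta m^2/\omega_j$ rounds, in conditionally i.i.d. pairs. By Chebyshev's inequality, the number of departures in the climb is at most

$$m^2\Big(\delta\sum_{j<J}G_\beta(j\delta)+o_P(1)\Big)\le m^2\big(\kappa(\beta)+\delta+o_P(1)\big).$$

The climb ends with $\theta^\top v\ge u$ with probability $1-o(1)$. By Lemma 3, all Stage 2 probes then succeed with probability $1-o(1)$, which gives $\theta^\top v\ge\Delta/9$. The expected number of Stage 2 departures up to the first failure is at most $\Lambda(u)m^2$. That number exceeds $\delta m^2$ with probability at most $\delta$.

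Hence $\alpha\ge1-\delta-o(1)$. Lemma 4 gives $\mathcal L(T)\le(1+o(1))(\kappa(\beta)+4\delta)m^2/(1-\delta)$, and $\delta$ is arbitrary. ∎

### A.8 Proof of Theorem 2

Fix a constant $m_0\ge1$ with $m\le m_0$, and let $\Delta'=\sqrt{d/m_0}$. Multiply all actions played in Stage 2 by $\Delta'/\Delta$. This simulates the instance $(\theta',\phi')=(\Delta'/\Delta)(\theta,\phi)$. Run Stages 1–2 with its parameters $\Delta'$ and $m_0$, using $B=1$ and $s=1/8$.

Gamble at a constant level $u$. Choose it so large that $m_0^2\Lambda(u)\le1/4$ and the failure probabilities in Lemma 3 sum to at most $1/4$. The event $\theta'^\top v\ge u$ has limiting probability $\Phi(-u\sqrt{m_0})>0$. Given this event, with probability at least $1/2$ Stage 2 has no departure and ends with $\theta'^\top v\ge\Delta'/9$, that is, $\theta^\top v\ge\Delta/9$. So $\alpha=\Omega(1)$. Lemma 4 does not depend on how Stages 1–2 are implemented, and it gives both guarantees.

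For the lower bound, take $\phi=0$. For one of $\pm\theta$, we have $\mathbb Ep(x_1)\ge\Phi(\beta)/2$. By (1), $\mathrm{Regret}_T/H\ge\Phi(\beta)/2-1/H$. ∎

### A.9 Proof of Theorem 3

Note that $\ell\to\infty$ and $\ell\le\ln m=o(\Delta^2)$.

**Proof of (5).** Fix $s\in(0,1/8]$, let $B=T$, and gamble at level $u=\frac{1+s}{1-s}\sqrt{2\ell}$. The density of $\theta^\top v/\Delta$ at $t$ is at least $c\sqrt d\,(1-t^2)^{d/2}$. Therefore

$$\mathbb P(u\le\theta^\top v\le u+1)\ge e^{-(1+o(1))mu^2/2}.$$

Given this event, $\phi^\top v=o_P(1)$, because $u=o(\Delta)$ and the component of $v$ orthogonal to $\theta$ is isotropic. We may thus also require $\phi^\top v\le s/2$ without changing the exponent. Condition on both events.

By (3), the departure probability per round in the first probe is at most

$$\exp\Big(-(1-o(1))\frac{(1+s)^2}{1+2s}\,\ell\Big)\le h_0:=e^{-(1+s^2/2)\ell}.$$

For probe $j\ge1$, given earlier successes, Lemma 3 bounds it by $h_j=e^{-4^ju^2/8}\le h_0^{4^{j-1}}$. Let $n_j$ be the number of pairs in probe $j$, and put $\lambda_j=2n_jh_j$. Then

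$$\sum_j\lambda_j=O(m^2\ell h_0)=o(m^2e^{-\ell})=o(m+T).$$

Probe $j$ fails with probability at most $f_j=Ce^{-cm4^ju^2}$. There are two cases.

- If $T\ge m$, Markov's inequality shows that Stage 2 succeeds with fewer than $T$ departures with probability $1-o(1)$.
- If $T<m$, we use the independence of the pairs. Given earlier successes, probe $j$ succeeds without a departure with probability at least $(1-2h_j)^{n_j}-f_j\ge e^{-2\lambda_j}(1-f_je^{2\lambda_j})$. Here $\sum\lambda_j=o(m)$, so $\sum f_je^{2\lambda_j}=o(1)$. The product over $j$ is thus at least $e^{-o(m)}$.

In both cases $\alpha\ge e^{-(1+o(1))mu^2/2}$. Apply Lemma 4 and let $s\to0$ slowly.

**Proof of (6).** Fix $\eta\in(0,1)$, and put $u_1=\eta$ and $u_2=(1-\eta)\sqrt{2\ell}$. Splitting the rounds at $\nu_{u_1}$ and $\nu_{u_2}$ and using (1),

$$\overline{\mathbb E}\tau\le\frac T{\Phi(\beta-u_1)}+\frac{T\,\overline{\mathbb P}(\nu_{u_1}\le\tau)}{\Phi(\beta-u_2)}+HT\,\overline{\mathbb P}(\nu_{u_2}\le\tau).\tag{10}$$

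Every round $i<\nu_u$ with $\xi_i<\beta-u$ causes a departure. So for every $n$,

$$\overline{\mathbb P}(\nu_u\le\tau)\le\overline{\mathbb P}(\nu_u\le n)+\mathbb P\big(\mathrm{Bin}(n,\Phi(\beta-u))<T\big).\tag{11}$$

For $u_1$, take $n=\lfloor u_1^2m^2/8\rfloor$. The binomial mean is of order $m^2\gg T$. Lemma 6(b) and Chernoff's bound make (11) at most $e^{-\Omega(m)}$.

For $u_2$, take $n=\lceil m^2\rceil$. For large $d$ we have $\Phi(\beta-u_2)\ge e^{-(1-\eta)\ell}\ge1/m$. The binomial mean is then at least $(m+T)e^{\eta\ell}\ge2T$, so the binomial term is at most $\exp(-me^{\eta\ell}/8)$. With Lemma 6(a), (11) is at most $e^{-(1-o(1))(1-\eta)^2m\ell}$.

The middle term of (10) is therefore $o(T)$. The factor $T\le m^2$ in the last term is absorbed in the exponent. Letting $\eta\to0$ proves (6). ∎

### A.10 Proof of Corollary 1

Put $h=\Delta^2/(2(1+\gamma))$. Here $\ell=(\tfrac12+o(1))\ln d$, so $m\ell=(1+o(1))h/\rho$. The action $\theta/\Delta$ shows that $\ln H\ge(1-o(1))h$ on every instance. The lower bounds on $V$ follow from (5) and from playing the zero action.

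For the upper bounds, take $\theta$ uniform on the sphere and $\phi=\gamma\theta/\Delta$. Since $t/\sqrt{1+\gamma t}$ increases on $[-1,1]$, we have $\ln H=(1+o(1))h$. It suffices to prove (6) for this family.

Before $\nu_u$, each outcome has variance $1+t$ with $|t|\le u/\Delta=o(1)$. For fixed $q>1$, its likelihood ratio relative to $\phi=0$ has $q$-th moment

$$(1+t)^{-(q-1)/2}\big(1-(q-1)t\big)^{-1/2}=e^{O(t^2)}.$$

The event $\{\nu_u\le n\}$ is determined by the transcript before round $\min\{\nu_u,n\}$. By Hölder's inequality,

$$\mathbb P_{\theta,\phi}(\nu_u\le n)\le e^{O(nu^2/\Delta^2)}\,\mathbb P_{\theta,0}(\nu_u\le n)^{1-1/q}.$$

For $n=O(m^2)$ the first exponent is $o(mu^2)$, because $m/\Delta^2=d/\Delta^4\to0$. Average over $\theta$, apply Jensen's inequality, and take $q$ large. Lemma 6(a) then holds for this family at $u_2$, and Lemma 6(b) holds at $u_1$ with the bound $e^{-\Omega(m)}$.

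Inequalities (10) and (11) remain valid with each $\beta-u$ multiplied by $1+o(1)$. The rest of the proof of (6) is unchanged. ∎

### A.11 Proof of Theorem 4

Work under $\overline{\mathbb P}$, and let $x^{(t)}$ be the action of user $t$. Fix $\varepsilon\in(0,1/2)$, and let $T'=\min\{T,\lfloor(1-2\varepsilon)d\rfloor\}$.

Build orthonormal vectors $b_1,\dots,b_{T'}$ adaptively so that $x^{(t)}\in\operatorname{span}(b_1,\dots,b_t)$. The outcomes of user $t$ can be simulated from $\theta^\top b_1,\dots,\theta^\top b_t$ and independent noise. So each $b_t$ is a function of the earlier coordinates and of randomness independent of $\theta$. By rotation invariance, $(\theta^\top b_t)_{t\le T'}$ has the law of the first $T'$ coordinates of $\theta$.

With probability $1-o(1)$, the squared norm of this vector is at most $(1-\varepsilon)\Delta^2$. Each of the first $T'$ users therefore has expected lifetime at most

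$$\frac1{\Phi(\beta-\sqrt{1-\varepsilon}\,\Delta)}+o(H)=o(H).$$

Later users contribute nonnegative regret. Letting $\varepsilon\to0$ proves the first claim.

For the second claim, (F1) shows that $\theta^\top x^{(1)}$ has proxy $1/m\to0$. Also $1/\Phi(\beta-y)\le Ce^{y^2}$ for all $y$. By uniform integrability, $\overline{\mathbb E}\big[1/\Phi(\beta-\theta^\top x^{(1)})\big]\to1/\Phi(\beta)$. ∎
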